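\documentclass[10pt]{amsart}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dH}{\mathrm{d}_{H}}
\newcommand{\dTV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title[Hellinger distances between max-stable distributions]
{Hellinger Distances between Max-Stable Distributions:
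Two-Sided Bounds for Short-Range H\"usler--Reiss Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound from above and from below the Hellinger distance between two
H\"usler--Reiss distributions whose variograms satisfy a local boundedness
condition and a summability condition. Both bounds are sums of explicit
Gaussian discrepancies over balls of sites, a ball of radius $r$ having weight
$e^{-ar^2}$. The rates $a$ in the two bounds differ, and this is unavoidable.
The constants depend only on those in the two conditions, not on the number or
the arrangement of the sites. In particular, the bounds are uniform over all
finite designs in $\R^m$ for sample-continuous stationary Brown--Resnick fields
with $\liminf_{\|h\|\to\infty}\gamma(h)/\log\|h\|>8m$. The upper bound rests on
an inequality, with an absolute constant, that compares any two max-stable laws
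with standard margins through their randomly censored exponent measures. For
sample-continuous Brown--Resnick fields on a compact set, the Hellinger and
total variation distances are both comparable to a single Gaussian discrepancy,
with constants controlled by an exponential moment of the Gaussian supremum.
\end{abstract}

\maketitle

\section{Introduction}

Consider max-stable laws \(P_1,P_2\) with standard margins, indexed by a set
\(\TT\) of \(d\) sites. How well data can separate them is governed by the
Hellinger distance,
\[
  \dH^2(P_1,P_2):=\int\bigl(\sqrt{dP_1}-\sqrt{dP_2}\bigr)^2 .
\]
The number of independent observations needed to test one law against the
other is of order \(\dH^{-2}\). The infinitesimal form of \(\dH^2\) is the Fisher
information, and
\[
  \tfrac12\dH^2(P_1,P_2)\le\dTV(P_1,P_2):=\sup_E|P_1(E)-P_2(E)|\le\dH(P_1,P_2).
\]
For Gaussian laws these distances are known in every dimension, up to absolute
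constants, as explicit functions of the parameters \cite{DMR,AAL}. We seek a
counterpart for the H\"usler--Reiss laws \cite{HR}, which are the
finite-dimensional laws of Brown--Resnick fields \cite{KSH}. Direct computation
is of little help, because a max-stable density is a sum over all partitions of
the sites.

The starting point is the work of Hashorva \cite{Hashorva}, who bounds
Kolmogorov and Wasserstein distances through de Haan representers and angular
measures. Related bounds were obtained by Stein's method in \cite{CD1}. For
H\"usler--Reiss laws, \cite[Section~4.2]{Hashorva} contains two Kolmogorov
bounds. One is explicit, but has a constant that grows with \(d\) and depends on
the Gaussian representation. The other is invariant, but is a supremum involving
\((d-1)\)-variate normal probabilities. Molchanov and Schmutz
\cite[Corollary~3.3]{MS} bound the difference of two H\"usler--Reiss exponent
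functions by a sum over pairs of sites. None of these upper bounds controls all
events. Total variation was used in \cite{DEM1} to compare a max-stable law with
the product of two of its margins. Likelihood theory in fixed dimension is
developed in \cite{DEO}, and infill asymptotics for composite likelihoods in
\cite{CR}.

Our main result concerns variograms \(\gamma_1,\gamma_2\) that are
\emph{short-range} in the sense of Subsection~\ref{subsec:main}. This means that
the expected Gaussian maxima over unit balls of the metric \(\sqrt{\gamma_k}\) are
bounded by a constant \(M\), and that the sums of \(e^{-\beta\gamma_k}\) over
separated sets are bounded by \(M\) for some \(\beta<1/8\). For a set of sites \(A\)
and \(o\in A\), let \(\Sigma_k\) be the covariance matrix of the Gaussian
increments from \(o\) to the other sites of \(A\), let \(v_k\) be its diagonal, and put
\begin{equation}\label{eq:Delta}
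  \Delta(A,o)^2:=1\wedge\Bigl(
  \bigl\|\Sigma_1^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}\bigr\|_F^2
  +\tfrac14\bigl\|\Sigma_1^{-1/2}(v_2-v_1)\bigr\|_2^2\Bigr).
\end{equation}
With \(\NN\) a unit net of the sites and
\(B(o,r):=\{t:\min_k\gamma_k(t,o)\le r^2\}\), define
\begin{equation}\label{eq:energy}
  \EE_a:=\sum_{o\in\NN}\sum_{r=1}^\infty e^{-ar^2}\Delta\bigl(B(o,r),o\bigr)^2 .
\end{equation}
Theorem~\ref{thm:main} states that
\[
  c\,(1\wedge\EE_{28})\le\dH^2(P_1,P_2)\le C\,(1\wedge\EE_a),
  \qquad a=\frac{1-8\beta}{128},
\]
where \(c,C\) depend only on \(\beta\) and \(M\). No stationarity, parametric form or
nondegeneracy is assumed. The same estimate covers infill, increasing-domain and
irregular designs. We have not optimised the two rates, but we show that they
cannot be equal.

The upper bound is derived from an inequality for arbitrary max-stable laws with
standard margins. Let \(\mu_k^x\) be the exponent measure of \(P_k\) with the
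coordinates below the threshold vector \(x\) censored. Then
\[
  \dH^2(P_1,P_2)\le128\int\dH^2(\mu_1^x,\mu_2^x)\,P_1(dx).
\]
Censoring discards the part of each spectral function that is hidden below the
maximum, and this is what makes a local estimate possible. The lower bound also
has a general form. It recovers exponent measures on blocks of sites and then
combines the blocks.

Two special cases give bounds that match up to constant factors. For
sample-continuous fields on a compact set, \(\dTV\) and \(\dH\) are both of the order
of a single discrepancy \eqref{eq:Delta}. For power variograms with a common
exponent below \(2\) and scales in the ratio \(1+\varepsilon\le2\), the squared
Hellinger distance is of order \(1\wedge d\varepsilon^2\) on every design in which
each site has a neighbour at bounded variogram distance. Bounded variograms on
growing domains do not satisfy our hypothesis uniformly, and we make no claim
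about that regime.

\subsection*{Organisation of the paper}
Section~\ref{sec:prelim} collects the Poisson and Gaussian facts that we need.
Section~\ref{sec:main} proves the general bounds and then the H\"usler--Reiss
estimates. Section~\ref{sec:appl} treats Brown--Resnick fields, Fisher
information and power variograms.

\section{Preliminaries}\label{sec:prelim}

\paragraph{\emph{Notation.}}
Maxima and inequalities between vectors are componentwise, and real numbers are
identified with constant vectors. The standard normal distribution function is
\(\Phi\), and \(\|\cdot\|_F\) is the Frobenius norm. The positive constants \(c,C\)
may change from line to line. They are absolute until
Subsection~\ref{subsec:main}.

\subsection*{Distances}
For finite measures \(\nu_1,\nu_2\) with densities \(p_1,p_2\) relative to a common
measure, put
\[
  \dH^2(\nu_1,\nu_2):=\int(\sqrt{p_1}-\sqrt{p_2})^2,
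  \qquad \|\nu_1-\nu_2\|:=\int|p_1-p_2| .
\]
Thus \(\dTV(P_1,P_2)=\frac12\|P_1-P_2\|\). The functional \(\dH^2\) is jointly convex
and does not increase under measurable maps. Since
\(p_1+p_2\le(\sqrt{p_1}+\sqrt{p_2})^2\le2(p_1+p_2)\), we have
\begin{gather}
  \dH^2(\nu_1,\nu_2)\le\int\frac{(p_1-p_2)^2}{p_1+p_2},\label{eq:triang}\\
  \Bigl(\int|f|\,d|\nu_1-\nu_2|\Bigr)^2
  \le2\,\dH^2(\nu_1,\nu_2)\int f^2\,d(\nu_1+\nu_2).\label{eq:CS}
\end{gather}

\subsection*{Max-stable laws and censored exponent measures}
The map \(x\mapsto\alpha\log x\) turns unit-\(\alpha\)-Fr\'echet margins into
standard Gumbel margins and preserves \(\dH\) and \(\dTV\). We therefore use
standard Gumbel margins throughout. A max-stable vector \(X\sim P\) is then the
maximum of a Poisson process on \([-\infty,\infty)^\TT\setminus\{-\infty\}\)
\cite{deHaan}. Its intensity \(\mu\), the exponent measure, satisfies
\[
  V(x):=\mu\{y\not\le x\}=-\log\mathbb P\{X\le x\},\qquad
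  V(x+u)=e^{-u}V(x),\quad u\in\R .
\]
Moreover \(V(x)\le\sum_te^{-x_t}\) and \(\E e^{-X_t}=1\).

For \(x\in\R^\TT\), the \emph{censored exponent measure} \(\mu^x\) is the image under
\(y\mapsto x\vee y\) of the restriction of \(\mu\) to \(\{y\not\le x\}\). It has mass
\(V(x)\), and it is the measure that underlies censored likelihoods for threshold
exceedances \cite{WT}. For nonempty \(A\subset\TT\), let \(P_A\) be the law of
\((X_t)_{t\in A}\) and \(\mu_A\) its exponent measure. The mass \(\theta(A)\) of
\(\mu_A^0\) is the extremal coefficient of \(A\).

\begin{lemma}\label{lem:poisson}
For every bounded Borel function \(f\) on \(\R^\TT\),
\begin{align}
  \Var f(X)&\le\iint\bigl(f(y)-f(x)\bigr)^2\mu^x(dy)P(dx),\label{eq:poincare}\\
  \frac{d}{ds}\Big|_{s=1}\E f(X+\log s)
  &=\iint\bigl(f(y)-f(x)\bigr)\mu^x(dy)P(dx).\label{eq:derivative}
\end{align}
\end{lemma}

\begin{proof}
The first statement is the Poincar\'e inequality for Poisson processes
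\cite[Theorem~18.7]{LP}, applied to a function of the maximum.

For the second, take a Poisson process with intensity \(ds\,\mu(dy)\), \(s>0\), and
let \(X^{(s)}\) be the maximum of the points that arrive by time \(s\). It has the
law of \(X+\log s\). For \(s\ge1/2\) this is a Markov jump process with jump kernel
\(\mu^x\). Its jump rate is at most \(V(X^{(1/2)})\), which is integrable. With
\(\mathcal Lf(x):=\int(f(y)-f(x))\mu^x(dy)\), it follows that
\[
  \E f(X^{(s)})-\E f(X^{(1)})=\int_1^s\E\mathcal Lf(X^{(v)})\,dv,\qquad s\ge1/2 .
\]
Almost surely \(X^{(v)}\) is constant near \(v=1\). The integrand is therefore
continuous at \(1\), by dominated convergence.
\end{proof}

Poincar\'e inequalities and Markov generators for max-stable laws are studied in
\cite{CD1,CD2}.

\subsection*{H\"usler--Reiss laws and Gaussian discrepancies}
Let \(W_k\), \(k=1,2\), be centred Gaussian vectors on \(\TT\). Their variograms and
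the associated pseudometrics are
\[
  \gamma_k(s,t):=\Var\bigl(W_k(s)-W_k(t)\bigr),\qquad\lambda_k:=\sqrt{\gamma_k}.
\]
For \(o\in A\subset\TT\), let \(N_k^{A,o}\) be the law of
\[
  z_t:=W_k(t)-W_k(o)-\tfrac12\gamma_k(t,o),\qquad t\in A .
\]
The H\"usler--Reiss law \(P_k\) with variogram \(\gamma_k\) satisfies, for every such
\(A\) and \(o\),
\begin{equation}\label{eq:anchor}
  \int f\,d\mu_{k,A}=\iint f(u+z)\,e^{-u}du\,N_k^{A,o}(dz);
\end{equation}
see \cite{KSH,EMKS}. In particular,
\(\theta_k(\{s,t\})=2\Phi(\lambda_k(s,t)/2)\). Keeping only the Poisson point with
the largest \(u\), for which \(e^{-u}\) is standard exponential, gives
\begin{equation}\label{eq:min}
  \int\max_{t\in A}e^{-x_t}P_k(dx)\le\int\max_{t\in A}e^{-z_t}N_k^{A,o}(dz).
\end{equation}
If \(F\) is the maximum of finitely many jointly Gaussian variables with variances
at most \(\sigma^2\), then Gaussian concentration \cite[Theorem~5.5]{BLM} gives
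\begin{equation}\label{eq:conc}
  \E e^F\le\exp\bigl(\E F+\sigma^2/2\bigr).
\end{equation}

The discrepancy \(\Delta(A,o)\) is defined by \eqref{eq:Delta}, with
\[
  \Sigma_k:=\tfrac12\bigl(\gamma_k(s,o)+\gamma_k(t,o)-\gamma_k(s,t)\bigr)_{s,t\in A\setminus\{o\}},
  \qquad v_k:=\bigl(\gamma_k(t,o)\bigr)_{t\in A\setminus\{o\}} .
\]
If \(\Sigma_1\) is singular, it is inverted on its range, and we set
\(\Delta(A,o):=1\) unless that range contains \(v_2-v_1\) and the range of
\(\Sigma_2\). We set \(\Delta(\{o\},o):=0\).

\begin{lemma}\label{lem:gauss}
Write \(N_k=N_k^{A,o}\) and \(\Delta=\Delta(A,o)\). Then
\[
  \Delta/600\le\dTV(N_1,N_2)\le\dH(N_1,N_2)\le C\Delta .
\]
If \(\Delta\le1/64\), then \(L:=dN_2/dN_1\) exists and
\(\|L-1\|_{L^8(N_1)}\le C\Delta\).
\end{lemma}

\begin{proof}
If the affine supports of \(N_1\) and \(N_2\) differ, then \(\dTV=1\). Otherwise we
work on the common support. By \cite[Theorem~1.8]{AAL}, if \(\dTV<1/600\), then
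each of the two terms in \eqref{eq:Delta} is at most \((200\,\dTV)^2\). This
proves the lower bound.

Let \(0<\Delta\le1/64\). In suitable affine coordinates, \(N_1\) is standard normal
and \(N_2\) is a product of normal laws with means \(m_i\) and variances \(1+e_i\),
where \(\sum_i(m_i^2+e_i^2)=\Delta^2\). Then
\[
  \log L(x)=\ell_0+\sum_i\frac{\frac12e_i(x_i^2-1)+m_ix_i}{1+e_i},
  \qquad|\ell_0|\le C\Delta^2 .
\]
For a standard normal variable \(G\), \(|s|\le1/4\) and \(t\in\R\), one has
\(\E e^{s(G^2-1)+tG}\le e^{2s^2+t^2}\). Hence \(U:=|\log L|/\Delta\) satisfies
\(\int e^{U/4}dN_1\le C\). The \(L^8\)-bound follows from
\(|L-1|^8\le\Delta^8U^8e^{U/8}\). It gives \(\dH\le\|L-1\|_{L^2(N_1)}\le C\Delta\).
For \(\Delta=0\) the laws coincide, and for \(\Delta>1/64\) the bound
\(\dH\le C\Delta\) is trivial.
\end{proof}

\section{Main results}\label{sec:main}

In the first two subsections, \(P_1,P_2\) are arbitrary max-stable laws with
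standard Gumbel margins and exponent measures \(\mu_1,\mu_2\). In the last two they
are H\"usler--Reiss laws. We write \(X_k\) for a vector with law \(P_k\).

\subsection{An upper bound via random censoring}

\begin{theorem}[Censoring inequality]\label{thm:upper}
For all max-stable laws \(P_1,P_2\) on \(\R^\TT\) with standard Gumbel margins,
\[
  \dH^2(P_1,P_2)\le128\,J,\qquad
  J:=\int\dH^2(\mu_1^x,\mu_2^x)\,P_1(dx).
\]
\end{theorem}

\begin{proof}
Let \(Q:=P_1+P_2\), and let \(\psi:\R^\TT\to[0,1]\) be a Borel version of
\(dP_1/dQ\). With \(\psi_s:=\psi(\cdot+\log s)\), the function
\[
  s\longmapsto\int(1-\psi_s)^2dP_1+\int\psi_s^2\,dP_2
  =\int\bigl[(\psi_s-\psi)^2+\psi(1-\psi)\bigr]dQ
\]
is minimal at \(s=1\). By \eqref{eq:derivative} it is differentiable there, so its
derivative vanishes. Put \(D(x,y):=\psi(y)-\psi(x)\). The increments of
\((1-\psi)^2\) and \(\psi^2\) from \(x\) to \(y\) are \(D^2-2(1-\psi(x))D\) and
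\(D^2+2\psi(x)D\). Since \(P_1=\psi Q\) and \(P_2=(1-\psi)Q\), we obtain
\[
  \mathcal D:=\sum_{k=1}^2\iint D^2\,\mu_k^x(dy)P_k(dx)
  =2\int\psi(x)\bigl(1-\psi(x)\bigr)\int D\,(\mu_1^x-\mu_2^x)(dy)\,Q(dx).
\]
Here \(\mathcal D\le2d\), and the measure \(\psi(1-\psi)Q\) is dominated by both
\(P_1\) and \(P_2\). Apply \eqref{eq:CS} to the inner integral and the
Cauchy--Schwarz inequality to the outer one. This gives
\(\mathcal D^2\le8J\mathcal D\), so \(\mathcal D\le8J\).

Let \(\tau:=\frac12\int(2\psi-1)^2dQ\in[0,1]\). The means of \(2\psi-1\) under
\(P_1\) and \(P_2\) are \(\tau\) and \(-\tau\). Hence, by \eqref{eq:poincare},
\begin{equation}\label{eq:tau}
  \tau(1-\tau)=2\bigl(\Var\psi(X_1)+\Var\psi(X_2)\bigr)\le2\mathcal D\le16J .
\end{equation}

If \(J\ge1/64\), the theorem is trivial. Assume \(J<1/64\). We show that
\(\tau<1/2\). For \(v\in[0,1]\), let \(P_{(v)}\) be the max-stable law with exponent
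measure \((1-v)\mu_1+v\mu_2\), and define \(\tau_v\) from the pair
\((P_1,P_{(v)})\). By convexity, the quantity \(J\) for this pair is at most the
original one. So \eqref{eq:tau} excludes \(\tau_v=1/2\).

If \(0<v'-v\le1/2\), construct \(P_{(v)}\) and \(P_{(v')}\) from a common Poisson
process with intensity \((1-v')\mu_1+v\mu_2\), adding independent points with
intensities \((v'-v)\mu_1\) and \((v'-v)\mu_2\). The common maximum \(Y\) satisfies
\(\E e^{-Y_t}\le2\), so the added points change it with probability at most
\(4d(v'-v)\). Thus \(v\mapsto P_{(v)}\) is continuous in total variation. As
\((p-q)^2/(p+q)\) is Lipschitz in \(q\ge0\), uniformly in \(p\ge0\), the function
\(\tau_v\) is continuous. Since \(\tau_0=0\), it follows that \(\tau=\tau_1<1/2\).
Now \eqref{eq:triang} and \eqref{eq:tau} give
\(\dH^2(P_1,P_2)\le2\tau\le64J\).
\end{proof}

The idea of controlling a divergence by a functional inequality and a
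discrepancy between jump rates is familiar from Poisson approximation
\cite{KHJ}. In the proof above, max-stability supplies the identity that links
the two.

\begin{remark}[Angular version]
Let \(H_k\) be the angular measure of the unit-\(\alpha\)-Fr\'echet version of
\(P_k\) on the positive \(\ell_\alpha\)-sphere, normalised as in \cite{Hashorva}.
Omitting the censoring and integrating out the radius gives
\[
  \dH^2(\mu_1^x,\mu_2^x)\le
  \int\max_t\bigl(s_t^\alpha e^{-x_t}\bigr)\bigl(\sqrt{dH_1}-\sqrt{dH_2}\bigr)^2 .
\]
The \(P_1\)-mean of the maximum is at most \(\sum_ts_t^\alpha=1\). Hence
\(\dTV(P_1,P_2)\le\dH(P_1,P_2)\le12\,\dH(H_1,H_2)\) in every dimension.
\end{remark}

\subsection{A lower bound via blocks of sites}

For nonempty \(A\subset\TT\), put
\[
  \delta(A):=\frac{\|\mu_{1,A}^0-\mu_{2,A}^0\|}{\theta_1(A)\vee\theta_2(A)},
  \qquad
  \Omega(A,x):=\{y:y_t>x_t\text{ for some }t\in A\}.
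\]

\begin{theorem}[Block inequality]\label{thm:lower}
Let \(P_1,P_2\) be max-stable laws with standard Gumbel margins.
\begin{enumerate}[{\upshape(i)}]
\item For every nonempty \(A\subset\TT\), one has
\(\dTV(P_{1,A},P_{2,A})\ge\delta(A)/24\).
\item Let \(A_1,\ldots,A_n\subset\TT\) be nonempty, and let \(\Lambda>0\) satisfy
\begin{equation}\label{eq:Lambda}
  \E\int\Bigl(\sum_iw_i\,\ind_{\Omega(A_i,X_k)}\Bigr)^2d\mu_k\le\Lambda\sum_iw_i^2
\end{equation}
for \(k=1,2\) and all \(w_i\ge0\). Then
\[
  \dH^2(P_1,P_2)\ge c\,\Bigl(1\wedge\frac1\Lambda\sum_i\delta(A_i)^2\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We expand a compound Poisson law in a convolution algebra, as in
decompounding \cite{BG}. Let \(\theta:=\theta_1(A)\vee\theta_2(A)\) and
\(u:=\log(4\theta)\). The finite signed measures on \([u,\infty)^A\) form a
commutative Banach algebra under the convolution induced by \(\vee\). Its unit
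\(\mathbf e\) is the point mass at the constant vector \(u\). The measure
\(\mu_{k,A}^u\) has mass at most \(1/4\), and the law of
\((X_{k,t}\vee u)_{t\in A}\) is \(\exp(\rho_k)\), where
\[
  \rho_k:=\mu_{k,A}^u-\|\mu_{k,A}^u\|\,\mathbf e,\qquad\|\rho_k\|\le\tfrac12 .
\]
We have \(\|\rho_1^j-\rho_2^j\|\le j2^{1-j}\|\rho_1-\rho_2\|\) and
\(\sum_{j\ge2}j2^{1-j}/j!=\sqrt e-1<2/3\). Therefore
\[
  2\,\dTV(P_{1,A},P_{2,A})\ge\|\exp(\rho_1)-\exp(\rho_2)\|
  \ge\tfrac13\|\rho_1-\rho_2\|
  \ge\tfrac13\|\mu_{1,A}^u-\mu_{2,A}^u\| .
\]
By homogeneity, the last expression equals \(\delta(A)/12\).

(ii) By (i), there are events \(E_i\), depending only on the coordinates in
\(A_i\), with \(w_i:=P_1(E_i)-P_2(E_i)\ge\delta(A_i)/24\). Put
\(F:=\sum_iw_i\ind_{E_i}\) and \(q:=\sum_iw_i^2\). The means of \(F\) under \(P_1\) and
\(P_2\) differ by \(q\). Moreover,
\[
  |F(x\vee y)-F(x)|\le\sum_iw_i\ind_{\Omega(A_i,x)}(y),
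\]
so \eqref{eq:poincare} and \eqref{eq:Lambda} give \(\Var F(X_k)\le\Lambda q\).
Apply \eqref{eq:CS} to \(F\) minus the midpoint of its two means. This yields
\(q^2\le\dH^2(P_1,P_2)(4\Lambda q+q^2)\), and hence
\(\dH^2(P_1,P_2)\ge\frac15(1\wedge q/\Lambda)\).
\end{proof}

\subsection{H\"usler--Reiss laws on a single block}

\begin{theorem}[One Gaussian discrepancy]\label{thm:block}
Let \(P_1,P_2\) be H\"usler--Reiss laws, let \(o\in A\subset\TT\), and put
\[
  K:=\max_{k=1,2}\int e^{2\|z\|_\infty}N_k^{A,o}(dz).
\]
Then, with absolute constants, \(\delta(A)\ge c\,\Delta(A,o)/K\) and
\[
  \frac cK\,\Delta(A,o)\le\dTV(P_{1,A},P_{2,A})\le\dH(P_{1,A},P_{2,A})
  \le C\sqrt K\,\Delta(A,o).
\]
\end{theorem}

\begin{proof}
Write \(N_k=N_k^{A,o}\) and \(\Delta=\Delta(A,o)\). Censoring at \(0\) has no effect on
the set \(\{\min_ty_t>0\}\). Hence \eqref{eq:anchor} gives
\[
  \|\mu_{1,A}^0-\mu_{2,A}^0\|\ge\int e^{\min_tz_t}\,|N_1-N_2|(dz).
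\]
By Lemma~\ref{lem:gauss}, \(|N_1-N_2|\) has mass at least \(\Delta/300\). By the
same lemma, \eqref{eq:CS} and Markov's inequality, it gives mass at most
\(C\Delta\sqrt Ke^{-u}\) to \(\{\|z\|_\infty>u\}\). Take \(e^u\) to be a large
absolute multiple of \(\sqrt K\). The integral above is then at least
\(c\Delta/\sqrt K\). Since \(\theta_k(A)\le\sqrt K\), we get
\(\delta(A)\ge c\Delta/K\). Theorem~\ref{thm:lower}(i) gives the lower bound.

For the upper bound we may assume \(\Delta\le1/64\). With \(L=dN_2/dN_1\),
\[
  \dH^2(\mu_{1,A}^x,\mu_{2,A}^x)
  \le\int\max_{t\in A}e^{z_t-x_t}\,(\sqrt L-1)^2\,dN_1
  \le\sqrt K\,\|L-1\|_{L^4(N_1)}^2\max_{t\in A}e^{-x_t}.
\]
By \eqref{eq:min}, the last maximum has \(P_1\)-mean at most \(\sqrt K\). Now apply
Theorem~\ref{thm:upper} and Lemma~\ref{lem:gauss}.
\end{proof}

\subsection{H\"usler--Reiss laws on arbitrarily large domains}\label{subsec:main}

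The constant \(K\) grows with the domain. We now remove this dependence. Let
\(0<\beta<1/8\) and \(M\ge1\). A variogram \(\gamma\) on \(\TT\), with Gaussian vector
\(W\), is called \emph{\((\beta,M)\)-short-range} if the following conditions hold
for every \(o\in\TT\).
\begin{enumerate}
\item[(S1)] \(\E\max\{W(t)-W(o):\gamma(t,o)\le1\}\le M\).
\item[(S2)] \(\sum_{s\in S}e^{-\beta\gamma(s,o)}\le M\) for every \(S\subset\TT\)
such that \(\gamma(s,s')>1/4\) for all distinct \(s,s'\in S\).
\end{enumerate}
Both conditions pass to subsets of \(\TT\), and neither limits the number of sites
in a small ball. The tail dependence coefficient \(2-2\Phi(\sqrt\gamma/2)\)
behaves like \(e^{-\gamma/8}\) up to a polynomial factor. So (S2) is a
strengthened form of summability of these coefficients over separated sets.

Given \(\gamma_1,\gamma_2\), a \emph{unit net} is a maximal set \(\NN\subset\TT\)
whose distinct points satisfy \(\lambda_1\vee\lambda_2>1\). By maximality, the
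cells
\[
  Q_o:=\{t\in\TT:\lambda_1(t,o)\vee\lambda_2(t,o)\le1\},\qquad o\in\NN,
\]
cover \(\TT\). Recall that
\(B(o,r)=\{t\in\TT:\lambda_1(t,o)\wedge\lambda_2(t,o)\le r\}\) and that \(\EE_a\) is
given by \eqref{eq:energy}.

\begin{theorem}[Two-sided estimate]\label{thm:main}
Let \(P_1,P_2\) be H\"usler--Reiss laws on a finite set \(\TT\), with
\((\beta,M)\)-short-range variograms. Let \(\NN\) be any unit net and let
\(a:=(1-8\beta)/128\). Then
\[
  c\,(1\wedge\EE_{28})\le\dH^2(P_1,P_2)\le C\,(1\wedge\EE_a),
\]
where \(c,C>0\) depend only on \(\beta\) and \(M\).
\end{theorem}

\begin{proof}
In this proof constants may depend on \(\beta\) and \(M\). Comparing the masses of
the two censored measures shows that
\begin{equation}\label{eq:pair}
  \delta(\{s,t\})\ge\bigl|\Phi(\lambda_1(s,t)/2)-\Phi(\lambda_2(s,t)/2)\bigr| .
\end{equation}

\emph{Step 1: separation of the net.}
Suppose that distinct \(o,p\in\NN\) have \(\gamma_k(o,p)\le1/4\) for one value of
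\(k\). For the other value, \(\gamma_k(o,p)>1\). Then \(\dH(P_1,P_2)\ge c\), by
\eqref{eq:pair} and Theorem~\ref{thm:lower}(i). Also \(p\in B(o,1)\). If
\(\Delta:=\Delta(B(o,1),o)<1\), then \eqref{eq:Delta} implies
\(|\gamma_2(o,p)-\gamma_1(o,p)|\le\Delta\,\gamma_1(o,p)\). So \(\Delta\ge3/4\) in any
case, \(\EE_a\ge c\), and the theorem holds.

We may therefore assume that (S2) applies to \(S=\NN\) for both variograms. In
particular,
\begin{equation}\label{eq:count}
  |\NN\cap B(o,r+1)|\le2Me^{\beta(r+1)^2}\le n_r:=2Me^{r^2/2},\qquad r\ge1 .
\end{equation}

\emph{Step 2: joint exceedances.}
For \(o\in\NN\), put
\[
  \Omega_o(x):=\Omega(Q_o,x),\qquad\xi_o(x):=\max_{t\in Q_o}e^{-x_t}.
\]
By \eqref{eq:min}, \eqref{eq:conc} and (S1),
\begin{equation}\label{eq:xi}
  \E\xi_o(X_l)\le e^{M+1},\qquad l=1,2 .
\end{equation}
Fix \(k\) and \(o,p\in\NN\), write \(\lambda=\lambda_k(o,p)\), and use
\eqref{eq:anchor} with base point \(o\). For given \(z\), the set
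\(\{u:u+z\in\Omega_p(x)\}\) is a half-line with \(e^{-u}du\)-measure at most
\(\xi_p(x)\max_{t\in Q_p}e^{z_t}\). Bounding the minimum of two such measures by
their geometric mean gives
\[
  \mu_k\bigl(\Omega_o(x)\cap\Omega_p(x)\bigr)\le\sqrt{\xi_o(x)\xi_p(x)}\;\E e^F,
  \qquad F:=\max_{s\in Q_o,\,t\in Q_p}\frac{z_s+z_t}2 ,
\]
where \(z\sim N_k^{\TT,o}\). By (S1), \(\E F\le M-\frac14(\lambda-1)_+^2\). The
variables in the maximum have standard deviation at most \((\lambda+2)/2\). Thus
\eqref{eq:conc} gives \(\E e^F\le Ce^{\lambda-\lambda^2/8}\). Put
\(b:=(1-8\beta)/16\), so that \(1/8=\beta+2b\). From \eqref{eq:xi} and (S2) we
obtain, for \(k,l\in\{1,2\}\) and \(j\ge0\),
\begin{equation}\label{eq:joint}
  \sum_{p\in\NN:\ \lambda_k(o,p)\ge j-1}
  \E\,\mu_k\bigl(\Omega_o(X_l)\cap\Omega_p(X_l)\bigr)
  \le C\sup_{\lambda\ge(j-1)_+}e^{\lambda-2b\lambda^2}\le Ce^{-bj^2}.
\end{equation}

\emph{Step 3: localisation of the censored measures.}
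Fix \(x\in\R^\TT\) and \(o\in\NN\). Let \(\nu_k\) be the restriction of \(\mu_k\) to
\(\Omega_o(x)\), and let \(\bar\nu_k\) be its image under \(y\mapsto x\vee y\). Then
\(\bar\nu_k\) is the restriction of \(\mu_k^x\) to \(\Omega_o(x)\). Choose a Borel
version \(\bar g\) of \(d(\bar\nu_2-\bar\nu_1)/d(\bar\nu_1+\bar\nu_2)\) with
\(|\bar g|\le1\) everywhere, and put \(g(y):=\bar g(x\vee y)\). Define
\[
  S_o(x):=\int g\,d(\nu_2-\nu_1)=\int g^2\,d(\nu_1+\nu_2).
\]
The sets \(\Omega_o(x)\) cover \(\{y\not\le x\}\), so \eqref{eq:triang} yields
\begin{equation}\label{eq:cover}
  \dH^2(\mu_1^x,\mu_2^x)\le\sum_{o\in\NN}S_o(x).
\end{equation}

For \(j\ge1\), write \(B_j:=B(o,j)\), \(\Delta_j:=\Delta(B_j,o)\) and
\(\FF_j:=\sigma(y_t:t\in B_j)\). Note that \(\Omega_o(x)\in\FF_1\). Define the
decreasing sets
\[
  G_0:=\Omega_o(x),\qquad
  G_j:=\{y\in\Omega_o(x):y_t>x_t\text{ for some }t\notin B_j\},
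\]
and put \(m_j(x):=(\mu_1+\mu_2)(G_j)\). If \(t\in Q_p\setminus B_j\), then
\(\lambda_k(o,p)>j-1\) for both \(k\). Hence \eqref{eq:joint} gives
\begin{equation}\label{eq:mj}
  \E m_j(X_1)\le Ce^{-bj^2},\qquad j\ge0 .
\end{equation}
Choose \(n^*\ge1\) with \(B_{n^*}=\TT\). Let \(n\in\{0,\ldots,n^*\}\) be maximal such
that \(\Delta_j\le1/64\) for \(1\le j\le n\). Then \(n\) does not depend on \(x\), and
either \(G_n=\emptyset\) for all \(x\) or \(\Delta_{n+1}>1/64\). We claim that
\begin{equation}\label{eq:claim}
  S_o\le CR^2+5m_n,\qquad R:=\sum_{j=0}^{n-1}(\xi_om_j)^{1/4}\Delta_{j+1}.
\end{equation}

For \(n=0\) this follows from \(|g|\le1\). Let \(n\ge1\), and take all norms with
respect to \(\nu_1\). For \(1\le j\le n\), let \(g_j(y)\) be the value of \(g\) at the
vector that equals \(y\) on \(B_j\) and \(x\) elsewhere. Then \(g_j\) is
\(\FF_j\)-measurable, \(|g_j|\le1\), and \(g_j=g=g_n\) on \(G_0\setminus G_j\). In
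particular,
\begin{equation}\label{eq:trunc}
  S_o\le\int g_n\,d(\nu_2-\nu_1)+2m_n,\qquad\|g_n\|_2^2\le S_o+m_n .
\end{equation}
Let \(L_j(y)\) be the density \(dN_2^{B_j,o}/dN_1^{B_j,o}\) evaluated at
\((y_t-y_o)_{t\in B_j}\), and let \(L_0:=1\). By \eqref{eq:anchor}, \(L_j\) is the
density of \(\nu_2\) with respect to \(\nu_1\) on \(\FF_j\) for \(1\le j\le n\). Thus
\begin{equation}\label{eq:tele}
  \int g_n\,d(\nu_2-\nu_1)=\sum_{j=0}^{n-1}\int g_n\,(L_{j+1}-L_j)\,d\nu_1 .
\end{equation}
Integrate out \(u\) in \eqref{eq:anchor}. The Cauchy--Schwarz inequality,
\eqref{eq:conc}, (S1) and Lemma~\ref{lem:gauss} then give
\[
  \|L_j-1\|_4^4\le\xi_o\int\max_{t\in Q_o}e^{z_t}\,|L_j-1|^4\,dN_1^{B_j,o}
  \le C\xi_o\Delta_j^4 .
\]
By conditional Jensen, \(\|L_j-1\|_4\le\|L_{j+1}-1\|_4\). Therefore
\(\|L_{j+1}-L_j\|_4\le C\xi_o^{1/4}\Delta_{j+1}\).

For \(1\le j<n\), the difference \(L_{j+1}-L_j\) is orthogonal to all bounded
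\(\FF_j\)-measurable functions. Let \(\pi_j\) be the conditional expectation of
\(\ind_{G_j}\) given \(\FF_j\) under the finite measure \(\nu_1\), and put
\(f_j:=g_j\ind_{\{\pi_j\le1/2\}}\). Then
\[
  \|f_j\|_2^2\le2\int g_j^2(1-\pi_j)\,d\nu_1
  =2\int_{G_0\setminus G_j}g_n^2\,d\nu_1\le2\|g_n\|_2^2 .
\]
On \(G_0\), the function \(g_n-f_j\) vanishes outside \(G_j\cup\{\pi_j>1/2\}\), a set
of \(\nu_1\)-measure at most \(3m_j\). Put also \(f_0:=0\), and recall that \(\nu_1\)
has mass at most \(m_0\). For \(0\le j<n\), H\"older's inequality with exponents
\(2,4,4\) gives
\[
  \int g_n(L_{j+1}-L_j)\,d\nu_1=\int(g_n-f_j)(L_{j+1}-L_j)\,d\nu_1
  \le C\|g_n\|_2\,(\xi_om_j)^{1/4}\Delta_{j+1}.
\]
With \eqref{eq:trunc} and \eqref{eq:tele}, this yields
\(S_o\le CR\sqrt{S_o+m_n}+2m_n\), which implies \eqref{eq:claim}.

\emph{Step 4: the upper bound.}
Evaluate the right-hand side of \eqref{eq:claim} at \(x=X_1\). By \eqref{eq:xi}
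and \eqref{eq:mj}, \(\E\sqrt{\xi_om_j}\le Ce^{-bj^2/2}\). The Minkowski and
Cauchy--Schwarz inequalities give
\[
  \E R^2\le C\Bigl(\sum_{j\ge0}e^{-bj^2/4}\Delta_{j+1}\Bigr)^2
  \le C\sum_{j\ge0}e^{-bj^2/4}\Delta_{j+1}^2 .
\]
By the choice of \(n\), also \(\E m_n\le Ce^{-bn^2}\Delta_{n+1}^2\). Now
\(j^2\ge(j+1)^2/2-1\) and \(a=b/8\). Summing over \(o\) in \eqref{eq:cover} therefore
gives \(J\le C\EE_a\). The upper bound follows from Theorem~\ref{thm:upper} and
\(\dH^2\le2\).

\emph{Step 5: the lower bound.}
Fix an integer \(r\ge1\). The ball \(B(o,r)\) is covered by the cells \(Q_p\) with
\(p\in\NN\cap B(o,r+1)\), and by \eqref{eq:count} there are at most \(n_r\) of them.
For each \(o\in\NN\) we choose \(A_o\subset B(o,r)\) such that
\begin{equation}\label{eq:local}
  \delta(A_o)\ge c\,e^{-13r^2}\Delta\bigl(B(o,r),o\bigr).
\end{equation}
If some \(t\in B(o,r)\) has \(\lambda_1(t,o)\vee\lambda_2(t,o)>2r\), take
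\(A_o:=\{o,t\}\). Then \eqref{eq:pair} gives
\(\delta(A_o)\ge\Phi(r)-\Phi(r/2)\ge ce^{-r^2/2}\), which suffices because
\(\Delta\le1\).

Otherwise take \(A_o:=B(o,r)\). Under \(N_k^{A_o,o}\), the variables \(\pm2z_t\) have
variance at most \(16r^2\). For either sign, their maximum over a nonempty set
\(A_o\cap Q_p\) has mean at most \(2M+4r^2\), by (S1). So \eqref{eq:conc} shows that
the constant in Theorem~\ref{thm:block} satisfies
\(K\le2n_re^{2M+12r^2}\le Ce^{13r^2}\). That theorem gives \eqref{eq:local}.

It remains to verify \eqref{eq:Lambda}. For weights \(w_o\ge0\),
\[
  \sum_{o\in\NN}w_o\ind_{\Omega(A_o,x)}\le\sum_{p\in\NN}w_p'\ind_{\Omega_p(x)},
  \qquad w_p':=\sum_{o\in\NN\cap B(p,r+1)}w_o ,
\]
and \(\sum_p(w_p')^2\le n_r^2\sum_ow_o^2\) by \eqref{eq:count}. The symmetric
matrix with entries \(\E\mu_k(\Omega_o(X_k)\cap\Omega_p(X_k))\) has row sums at
most \(C\), by \eqref{eq:joint} with \(j=0\). Its operator norm is therefore at most
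\(C\), and \eqref{eq:Lambda} holds with \(\Lambda=Ce^{r^2}\).
Theorem~\ref{thm:lower}(ii) now gives
\[
  \dH^2(P_1,P_2)\ge c\,\Bigl(1\wedge
  e^{-27r^2}\sum_{o\in\NN}\Delta\bigl(B(o,r),o\bigr)^2\Bigr).
\]
Take the supremum over \(r\). Since \(\sum_{r\ge1}e^{-r^2}<1\), the supremum of the
second term in the minimum is at least \(\EE_{28}\).
\end{proof}

\begin{remark}[The two rates]\label{rem:rates}
\begin{enumerate}[(i)]
\item
Put \(D_r:=\sum_{o\in\NN}\Delta(B(o,r),o)^2\). If \(D_r\le M'e^{ar^2/2}D_{r_0}\) for
all \(r\), then Theorem~\ref{thm:main} shows that \(\dH^2(P_1,P_2)\) is comparable
to \(1\wedge D_{r_0}\). The constants depend only on \(\beta,M,M',r_0\).

\item
No single rate works in both bounds, even for three sites. Let \(r\ge2\) be an
integer and \(s\in\{2,r\}\). Let \(\gamma_1\) be the squared Euclidean distance
between the points \((0,0),(s,0),(s+r,0)\), and obtain \(\gamma_2\) by moving the
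middle point to \((s,\varepsilon)\). Both variograms are \((\beta,3)\)-short-range.
Balls with three sites have \(\Delta=1\), and for the other balls \(\Delta\to0\) as
\(\varepsilon\to0\). So, for any fixed \(a'>0\) and both values of \(s\), the limit of
\(\EE_{a'}\) is of order \(e^{-a'r^2}\).

Let \(p\) be the probability under \(P_1\) that one Poisson point produces all three
maxima. On this event \(X_1\) lies in a fixed plane, which is \(P_2\)-null. Hence
\(\dH^2\ge p\). The remaining part of \(P_k\) has a Lebesgue density. It equals
\(e^{-V_k(x)}\) times a sum over the partitions into at least two blocks, each
block contributing its marginal intensity and the conditional probability that
the other coordinates lie below \(x\) \cite{DEM2}. As \(\varepsilon\to0\), these
factors for \(k=2\) converge almost everywhere to those for \(k=1\). Fatou's lemma
gives \(\limsup_{\varepsilon\to0}\dH^2\le2\limsup_{\varepsilon\to0}\dTV\le2p\).

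By the Mecke formula, \(p=\E\min_te^{z_t-X_{1,t}}\), where \(z\sim N_1^{\TT,o}\) is
independent of \(X_1\); see also \cite{DRS}. Take \(o\) to be the first site.
Restricting to \(\{X_1\le0\le z\}\) for the lower bound, and using the geometric
mean over the two outer sites for the upper bound, we get
\[
  e^{-3}\bigl(1-\Phi((s+r)/2)\bigr)\le p\le e^{-(s+r)^2/8}.
\]
Now let \(r\to\infty\). The case \(s=2\) shows that an upper bound with rate \(a'\)
requires \(a'\le1/8\). The case \(s=r\) shows that a lower bound requires
\(a'\ge1/2\).
\end{enumerate}
\end{remark}

\section{Applications}\label{sec:appl}

We first check the hypotheses for random fields, and then draw two statistical
consequences.

\subsection{Brown--Resnick fields}

\begin{corollary}\label{cor:fields}
Let \(W_1,W_2\) be centred Gaussian fields with continuous paths and variograms
\(\gamma_1,\gamma_2\).
\begin{enumerate}[{\upshape(i)}]
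\item
Suppose that the index set is a compact metric space \(S\), and let \(P_k\) be the
law of the Brown--Resnick field on \(C(S)\). Fix \(o\in S\). Let \(\Delta_S\) and
\(K_S\) be the suprema, over finite sets \(A\ni o\), of \(\Delta(A,o)\) and of the
constant \(K\) in Theorem~\ref{thm:block}. Then \(K_S<\infty\) and, with absolute
constants,
\[
  c\,\Delta_S/K_S\le\dTV(P_1,P_2)\le\dH(P_1,P_2)\le C\sqrt{K_S}\,\Delta_S .
\]
\item
Suppose that the index set is \(\R^m\), that \(\gamma_k(s,t)=\gamma_k(s-t)\), and that
\[
  \liminf_{\|h\|\to\infty}\frac{\gamma_k(h)}{\log\|h\|}>8m,\qquad k=1,2 .
\]
Then Theorem~\ref{thm:main} holds for every finite \(\TT\subset\R^m\), with
\(a,c,C\) independent of \(\TT\).
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Fernique's theorem gives \(K_S<\infty\). Evaluations on a countable dense set
generate the Borel sets of \(C(S)\). By martingale convergence, both distances are
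therefore the suprema of their finite-dimensional versions. Apply
Theorem~\ref{thm:block}.

(ii) The set \(\{\gamma_k\le1\}\) is bounded, so continuity of the paths gives
(S1). Choose \(\beta<1/8\) and \(q>m\) such that
\(e^{-\beta\gamma_k(h)}\le C(1+\|h\|)^{-q}\). Since \(\gamma_k\) is continuous at
\(0\), the points of a set as in (S2) are separated by a fixed Euclidean distance.
The sums in (S2) are thus uniformly bounded.
\end{proof}

\subsection{Fisher information of the full likelihood}

Let \((\gamma_\vartheta)\), with \(\vartheta\) near \(0\), be
\((\beta,M)\)-short-range variograms on \(\TT\), differentiable in \(\vartheta\) at
\(0\). Assume that the increment covariance matrix at \(\vartheta=0\) is
nonsingular. Assume also that the H\"usler--Reiss model is differentiable in
quadratic mean at \(0\), with Fisher information \(I\); see \cite{DEO} for this
property. To avoid ties at the boundaries of balls, suppose that no off-diagonal
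entry of \(\sqrt{\gamma_0}\) is an integer. Form \(\NN\) and \(B(o,r)\) from
\(\gamma_0\). The Fisher information of the Gaussian laws \(N_\vartheta^{B(o,r),o}\)
at \(0\) is
\[
  I_{o,r}=\tfrac12\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_F^2
  +\tfrac14\|\Sigma^{-1/2}\dot v\|_2^2 ,
\]
where dots denote derivatives in \(\vartheta\). Then
\[
  c\sum_{o\in\NN}\sum_{r\ge1}e^{-28r^2}I_{o,r}
  \le I\le
  C\sum_{o\in\NN}\sum_{r\ge1}e^{-ar^2}I_{o,r},
\]
with \(a,c,C\) depending only on \(\beta\) and \(M\).

To see this, note that for small \(\vartheta\) the same net and balls serve for the
pair \((\gamma_0,\gamma_\vartheta)\). For each of the finitely many balls,
\(\Delta^2/\vartheta^2\) has a limit in \([I_{o,r},2I_{o,r}]\), while
\(\dH^2/\vartheta^2\to I/4\). Divide the bounds of Theorem~\ref{thm:main} by
\(\vartheta^2\) and let \(\vartheta\to0\).

\subsection{Power variograms on arbitrary designs}

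\begin{corollary}\label{cor:power}
Let \(\TT\subset\R^m\) consist of \(d\ge2\) points, and let
\[
  \gamma_1(s,t)=\eta\|s-t\|_2^\kappa,\qquad\gamma_2=(1+\varepsilon)\gamma_1,
\]
where \(\eta>0\), \(0<\kappa<2\) and \(0<\varepsilon\le1\). Suppose that, for an
integer \(r_0\ge1\), every \(s\in\TT\) has a neighbour \(t\ne s\) with
\(\gamma_1(s,t)\le r_0^2\). Then
\[
  c\,(1\wedge d\varepsilon^2)\le\dH^2(P_1,P_2)\le C\,(1\wedge d\varepsilon^2),
\]
where \(c,C\) depend only on \(m,\kappa,r_0\). The upper bound holds without the
neighbour condition.
\end{corollary}

\begin{proof}
After a dilation of the design, each \(\gamma_k\) is a restriction of
\(\|h\|_2^\kappa\). By the proof of Corollary~\ref{cor:fields}(ii), both are
short-range with constants depending only on \(m\) and \(\kappa\). We may assume
\(\eta=1\). For a suitable multiple \(\sigma\) of \(\|\omega\|_2^{-m-\kappa}d\omega\),
\[
  \|h\|_2^\kappa=2\int\bigl(1-\cos\langle\omega,h\rangle\bigr)\sigma(d\omega),
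  \qquad
  w^\top\Sigma_1w=\int\Bigl|\sum_tw_t\bigl(e^{i\langle\omega,t-o\rangle}-1\bigr)\Bigr|^2\sigma(d\omega).
\]
In particular \(\Sigma_1\) is nonsingular, and
\begin{equation}\label{eq:power}
  \Delta\bigl(B(o,r),o\bigr)^2
  =1\wedge\varepsilon^2\bigl(|B(o,r)|-1+\tfrac14v_1^\top\Sigma_1^{-1}v_1\bigr).
\end{equation}

We show that \(v_1^\top\Sigma_1^{-1}v_1\le Cr^2\). By scaling it suffices to take
\(r=1\). By the Cauchy--Schwarz inequality, it is then enough to find
\(g\in L^2(\sigma)\) such that
\[
  \|h\|_2^\kappa=\int\bigl(e^{i\langle\omega,h\rangle}-1\bigr)g(\omega)\,\sigma(d\omega),
  \qquad\|h\|_2\le1 .
\]
The contribution of the frequencies \(\|\omega\|_2>1\) to \(\|h\|_2^\kappa\) is
represented by \(-2\ind_{\{\|\omega\|_2>1\}}\in L^2(\sigma)\). The other
frequencies contribute a smooth function that vanishes at \(0\). On the unit ball
it agrees with a smooth function of compact support. The Fourier transform of
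the latter, divided by the density of \(\sigma\), lies in \(L^2(\sigma)\) and gives
the rest of \(g\).

Distinct net points have \(\gamma_1>1/2\). Each site therefore lies in at most
\(Cr^{2m/\kappa}\) of the balls \(B(o,r)\), \(o\in\NN\). So \eqref{eq:power} gives
\[
  \EE_a\le Cd\varepsilon^2\sum_{r\ge1}e^{-ar^2}\bigl(r^{2m/\kappa}+r^2\bigr)
  \le Cd\varepsilon^2 .
\]
The balls \(B(o,r_0)\) cover \(\TT\), and each contains at least two sites. Hence
\[
  \EE_{28}\ge e^{-28r_0^2}\sum_{o\in\NN}\bigl(1\wedge\tfrac12\varepsilon^2|B(o,r_0)|\bigr)
  \ge e^{-28r_0^2}\bigl(1\wedge\tfrac12d\varepsilon^2\bigr).
\]
Apply Theorem~\ref{thm:main}.
\end{proof}

Under the conditions of Corollary~\ref{cor:power}, the number of independent
replicates needed to distinguish the two scales is thus of order
\(1\vee(d\varepsilon^2)^{-1}\). This order is the same whether the sites fill a
fixed region, spread over a growing one, or form distant clusters.

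\end{document}
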